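\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\G}{\mathscr{G}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\PP}{\mathbb{P}}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]

\title{Toric grammars: a short proof of the recurrence of the communication model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catoni and Mainguy model a language by a Markov chain that cuts a set of
sentences into pieces, following a fixed reference grammar, and pastes the
pieces together at random. Their main result is that cutting and pasting take a
bounded number of operations, that the chain is weakly reversible, and that its
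state space is a union of finite recurrent classes. We give a short,
self-contained proof, with the same generality and the same constants. The bound
comes from one counting inequality. Weak reversibility comes from one induction,
which replaces the original construction of decorated grammars: pasting a
compound piece into a sentence has the same effect as pasting its two parts in
turn. We also supply a stopping condition that is missing from an intermediate
lemma of the original paper.
\end{abstract}

\section{Introduction to the recurrence problem}\label{sec:intro}

Suppose that a sample $\T$ of sentences is to be turned into a distribution that
also gives weight to unseen sentences. One way to do so is to choose a Markov
kernel $q$ on samples, to form the long run average
\[
\widehat q(\T,\cdot)=\lim_{k\to\infty}\frac1k\sum_{t=1}^k q^t(\T,\cdot),
\]
and to pick a sentence in a sample drawn from this measure. If a step of $q$
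stands for one speaker teaching another, we would like all successive speakers
to arrive at the same measure.

Two properties guarantee this. The first is \emph{weak reversibility},
\[
q(\T,\T')>0\iff q(\T',\T)>0,
\]
which makes reachability an equivalence relation, with closed classes. The
second is that each state leads to finitely many others. The chain is then
finite and irreducible on each class. Such a chain is positive recurrent and has
a unique invariant probability measure, equal to the above average from any
starting point \cite[Chapter~1]{Norris}. This is the only result that we will
use without proof.

Catoni and Mainguy \cite{CM13} proposed this framework, and built a kernel with
both properties from a \emph{split and merge process}. Their main theorem is
spread over Propositions 5.1, 5.2 and 7.2 of \cite{CM13}. For an initial sample
with $n$ sentences and $w$ words in all, it says that
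\begin{itemize}
\item every run of splits and every run of merges has length at most $2(w-n)$;
\item finitely many states can be reached, up to a renaming of labels;
\item when the splits follow a fixed reference grammar, the process is weakly
reversible and all its states are positive recurrent.
\end{itemize}
We will prove these statements as Propositions \ref{pp:bound}, \ref{pp:finite}
and \ref{pp:main}. The estimation of the reference grammar is a separate
question, which we leave aside.

\section{Toric grammars as multisets}

Toric grammars are a weighted form of Chomsky's Context Free Grammars
\cite{Chomsky}. The only proof of the above theorem known to us is the original
one, most of which is in Appendices A.1 and A.2 of \cite{CM13}. Its authors
later turned to a different model, Markov substitute processes, in \cite{CM16}
and in the thesis \cite{Mainguy} (which we have not been able to consult).
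Marcolli and Skigin \cite{MS} study the communicating classes of another
syntactic Markov chain, whose states are forests. Our two main arguments adapt
classical ones on Context Free Grammars, as explained in
Section~\ref{sec:classical}.

Let us begin with an example. The sentence \emph{Ann reads a short book} can be
cut into the three pieces
\begin{equation}\label{eq:example}
[_0\ \textit{Ann reads}\ ]_1,\qquad
[_1\ \textit{a}\ ]_2\ \textit{book},\qquad
[_2\ \textit{short}.
\end{equation}
Here $]_i$ is a gap of type $i$, $[_i$ announces a piece that can fill such a
gap, and $[_0$ announces a sentence.

Formally, let $D$ be a finite set of words, let $A=D\cup\{\,]_i : i\geq1\}$, and
let $A^*$ be the set of finite strings over $A$. The index of a bracket is its
\emph{label}.

\begin{dfn}[Expressions]
An \emph{expression} is a string $[_i\,b$, where $i\geq0$ and $b\in A^*$ is
neither empty nor a single closing bracket. It is \emph{global} if $i=0$ and
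\emph{local} otherwise.
\end{dfn}

In other words, the requirement on $b$ is that
\begin{equation}\label{eq:body}
b\text{ contains a word, or at least two closing brackets.}
\end{equation}

\begin{dfn}[Grammars and texts]
A \emph{grammar} is a finite multiset of expressions, written as a sum with the
sign $\oplus$. A \emph{sentence} is a global expression without closing
brackets, and a \emph{text} is a grammar made of sentences. Expressions, words
and brackets are always counted with multiplicity.
\end{dfn}

In \cite{CM13} expressions are read up to circular permutation, and we have
chosen the representative that starts with the opening bracket. Real weights are
also allowed there, but any grammar connected to a text by splits and merges has
integer weights. The reference grammar may have real weights, but only its
support matters. Thus nothing is lost by using multisets.

\section{A roadmap towards recurrence}

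A step of the chain first \emph{parses} a text: it cuts pieces listed in the
reference grammar out of the global expressions, for as long as it can. It then
\emph{produces} a text by filling the gaps at random.

Parsing, read backwards, is a way of producing. The difficulty is that the
converse fails, because production may paste two local expressions together. In
\eqref{eq:example} it may begin by forming $[_1\ \textit{a short book}$, a move
that parsing cannot undo. But the same sentence is obtained by pasting first
$\textit{a}\ ]_2\ \textit{book}$, and then \emph{short}, into the global
expression. Lemma~\ref{lm:global} shows that this exchange, repeated, settles
the general case. Finiteness will follow from \eqref{eq:body}.

\section{Deterministic properties of splits and merges}

\begin{dfn}[Merge]
A \emph{merge} is a transformation of grammars of the form
\[
\HH\ \oplus\ [_j\,a\,]_i\,c\ \oplus\ [_i\,b\quad\to\quad\HH\ \oplus\ [_j\,abc,
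\]
where $\HH$ is a grammar, $i\geq1$, $j\geq0$ and $a,b,c\in A^*$. We say that it
\emph{uses} the local expression $[_i\,b$. When $j=0$ we call the merge
\emph{global} and write $\Rightarrow$. We write $\to^k$ for a path of $k$
merges, and $\to^*$ or $\Rightarrow^*$ for a path of any length $k\geq0$.
\end{dfn}

Note that $abc$ inherits \eqref{eq:body} from $b$, so the result is always a
grammar.

\begin{dfn}[Split]
A \emph{label map} is a map $f:\mathbb N\to\mathbb N$ with $f^{-1}(0)=\{0\}$. It
acts on a grammar by changing each label $i$ into $f(i)$. The set of
\emph{splits} of $\G$ is
\[
\beta(\G)=\{\,f(\G') : \G'\to\G,\ f\text{ a label map}\,\}.
\]
Two grammars are \emph{isomorphic} if a bijective label map sends one to the
other.
\end{dfn}

The condition that positive labels stay positive is implicit in \cite{CM13},
since $]_0$ cannot occur in an expression.

\begin{lemma}\label{lm:undo}
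If $\G_0=\T$ is a text and $\G_t\in\beta(\G_{t-1})$ for $1\leq t\leq k$, then
$\G_k\to^k\T$.
\end{lemma}

\begin{proof}
For $k\geq1$, write $\G_k=f(\G')$ with $\G'\to\G_{k-1}$. By induction
$\G'\to^k\T$. Apply $f$ to this path: it sends merges to merges and fixes $\T$.
\end{proof}

\begin{lemma}\label{lm:count}
Let $\G\to^k\T$, where $\T$ is a text with $n$ sentences and $w$ words. Then
$\G$ has $n$ global expressions, $k$ local expressions, $w$ words, $k$ closing
brackets and at most $k$ distinct positive labels. Moreover
\[
k\leq2(w-n).
\]
\end{lemma}

\begin{proof}
A merge deletes one $[_i$ and one $]_i$, for the same $i\geq1$, and keeps all
other symbols. This gives the counts. By \eqref{eq:body}, each of the $n+k$
expressions of $\G$ contains a word or two closing brackets, so
$n+k\leq w+k/2$.
\end{proof}

We now come to the central step.

\begin{lemma}\label{lm:global}
If $\T$ is a text and $\G\to^*\T$, then $\G\Rightarrow^*\T$.
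\end{lemma}

\begin{proof}
By induction on the length of the path, we may assume that
$\G\to\G'\Rightarrow^*\T$. If the first merge is global we are done. Otherwise
$\G=\HH\oplus e'\oplus e''$ and $\G'=\HH\oplus e$, where
\[
e'=[_j\,a\,]_i\,c,\qquad e''=[_i\,b,\qquad e=[_j\,abc,\qquad j\geq1.
\]
A global merge removes the local expression that it uses and leaves the other
local expressions unchanged. As $\T$ has none, some step of
$\G'\Rightarrow^*\T$ uses $e$. Cutting the path at the first such step, we find
a grammar $\K$ and $u,v\in A^*$ such that
\[
\HH\ \Rightarrow^*\ \K\oplus[_0\,u\,]_j\,v
\qquad\text{and}\qquad
\K\oplus[_0\,uabcv\ \Rightarrow^*\ \T.
\]
Now use $e'$ and then $e''$ in place of $e$:
\begin{align*}
\G\ &\Rightarrow^*\ \K\oplus[_0\,u\,]_j\,v\oplus e'\oplus e''\\
&\Rightarrow\ \K\oplus[_0\,ua\,]_i\,cv\oplus e''
\ \Rightarrow\ \K\oplus[_0\,uabcv\ \Rightarrow^*\ \T.\qedhere
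\end{align*}
\end{proof}

\section{Random splits and merges}

The processes below are those of \cite[Section~5]{CM13}. Only the supports of
their transition probabilities are prescribed.

\begin{dfn}[Splitting and production]
Choose a subset $\beta_r(\G)\subset\beta(\G)$ for every grammar $\G$. A
\emph{splitting process} with rule $\beta_r$ is a homogeneous Markov chain $S_t$
whose transition law from $\G$ has support $\beta_r(\G)$, stopped at the first
time $\tau$ when this set is empty. A \emph{production process} $P_t$, with
stopping time $\sigma$, is defined in the same way from the sets
$\{\G':\G\to\G'\}$.
\end{dfn}

Let $\mathbb T_{\G}$ be the law of $P_\sigma$, given that $P_0=\G$ and that
$P_\sigma$ is a text. If no text can be reached, put $\mathbb T_{\G}=0$. Since a
text admits no merge, we have for every text $\T$
\begin{equation}\label{eq:prod}
\mathbb T_{\G}(\T)>0\quad\text{if and only if}\quad\G\to^*\T.
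\end{equation}

\begin{dfn}[Split and merge process]
The \emph{split and merge process} $G_t$ starts from a text. Given $G_{2t}=\T$,
the grammar $G_{2t+1}$ is drawn from the law of $S_\tau$ given $S_0=\T$. Given
$G_{2t+1}=\G$, the text $G_{2t+2}$ is drawn from $\mathbb T_{\G}$.
\end{dfn}

\begin{prop}\label{pp:bound}
Consider any splitting rule, and a text $\T$ with $n$ sentences and $w$ words.
Every possible output $\G$ of the splitting process started at $\T$ satisfies
$\mathbb T_{\G}(\T)>0$, so the split and merge process is well defined. When it
starts from $\T$, all the texts that it can reach have $n$ sentences and $w$
words, and almost surely
\[
\tau\leq2(w-n),\qquad\sigma\leq2(w-n),
\]
for a splitting process started at any of these texts and a production process
started at any reachable grammar. The second bound holds whether or not
production ends in a text.
\end{prop}

\begin{proof}
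Let $S_0=\T$. As long as $S_t$ is defined, $S_t\to^t\T$ by Lemma~\ref{lm:undo},
so $t\leq2(w-n)$ by Lemma~\ref{lm:count}. This bounds $\tau$, and
\eqref{eq:prod} gives $\mathbb T_{\G}(\T)>0$ for the output $\G=S_\tau$. This
grammar has $\tau$ local expressions, and each merge lowers their number by one,
which bounds $\sigma$. By Lemma~\ref{lm:count}, any text produced from $\G$ has
again $n$ sentences and $w$ words. The argument therefore repeats at every step.
\end{proof}

\begin{prop}\label{pp:finite}
In the same setting, every reachable grammar has at most $5w-3n$ symbols, and
there are finitely many of them up to isomorphism.
\end{prop}

\begin{proof}
A reachable grammar merges, in $k\leq2(w-n)$ steps, into a text with $n$
sentences and $w$ words. By Lemma~\ref{lm:count} it has $w+n+2k\leq5w-3n$
symbols, and its labels can be renamed to lie in $\{0,\dots,2(w-n)\}$. It is
then written as a string of bounded length over a fixed finite alphabet.
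\end{proof}

\section{Parsing and weak reversibility}

Fix a reference grammar $\R$. We write $e\in\R$ when $e$ has positive weight in
$\R$, which is the case for finitely many expressions.

\begin{dfn}[Parsing]
A \emph{parsing process} with reference $\R$ is a splitting process with rule
\[
\beta_{\R}(\G)=\{\,\G' : \G'\Rightarrow\G\text{ by a merge using some }e\in\R\,\}.
\]
We write $\mathbb G_{\T,\R}$ for the law of $S_\tau$ given $S_0=\T$, and
$\mathfrak P_{\R}$ for the union of the supports of these laws over all texts
$\T$.
\end{dfn}

This is the narrow parsing rule of \cite[Definition~6.1]{CM13}. The set
$\mathfrak P_{\R}$ contains every state that the corresponding split and merge
process can take at an odd time, whatever its initial distribution.

\begin{lemma}\label{lm:parse}
The parsing process started at a text $\T$ visits $\G$ with positive probability
if and only if
\begin{itemize}
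\item[\rm(i)] $\mathbb T_{\G}(\T)>0$, and
\item[\rm(ii)] every local expression of $\G$ belongs to $\R$.
\end{itemize}
Consequently, $\mathbb G_{\T,\R}(\G)>0$ if and only if {\rm(i)} and {\rm(ii)}
hold together with
\begin{itemize}
\item[\rm(iii)] $\beta_{\R}(\G)=\varnothing$.
\end{itemize}
\end{lemma}

\begin{proof}
A parsing path from $\T$ to $\G$ is the reverse of a path $\G\Rightarrow^*\T$
that uses only expressions of $\R$. By \eqref{eq:prod} and
Lemma~\ref{lm:global}, a path $\G\Rightarrow^*\T$ exists if and only if (i)
holds. Any such path uses exactly the local expressions of $\G$, since global
merges create none and $\T$ has none. This accounts for (ii). Finally, (iii) is
the condition for the process to stop at $\G$.
\end{proof}

Conditions (ii) and (iii) do not involve the text, and the main result follows.
In its statement, conditional probabilities denote transition kernels.

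\begin{prop}\label{pp:main}
Let $G_t$ be the split and merge process built from any parsing process with
reference $\R$ and any production process. For all texts $\T,\T'$ and all
$\G,\G'\in\mathfrak P_{\R}$,
\begin{align}
\PP(G_1=\G\mid G_0=\T)>0&\iff\PP(G_2=\T\mid G_1=\G)>0,\label{eq:r1}\\
\PP(G_2=\T'\mid G_0=\T)>0&\iff\PP(G_2=\T\mid G_0=\T')>0,\label{eq:r2}\\
\PP(G_3=\G'\mid G_1=\G)>0&\iff\PP(G_3=\G\mid G_1=\G')>0.\label{eq:r3}
\end{align}
The chain $G_{2t}$ on texts and the chain $G_{2t+1}$ on $\mathfrak P_{\R}$ both
partition their state space into finite, closed, positive recurrent
communicating classes.
\end{prop}

\begin{proof}
By Lemma~\ref{lm:parse}, every $\G\in\mathfrak P_{\R}$ satisfies (ii) and (iii).
For such a grammar, the lemma and \eqref{eq:prod} show that both sides of
\eqref{eq:r1} mean $\G\to^*\T$. Hence both sides of \eqref{eq:r2} say that some
grammar of $\mathfrak P_{\R}$ merges into $\T$ and also into $\T'$. Both sides
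of \eqref{eq:r3} say that $\G$ and $\G'$ merge into a common text.

The states reachable from a given one have a bounded number of symbols, by
Proposition~\ref{pp:finite}, and parsing introduces only labels that occur in
$\R$. There are thus finitely many of them, even without identifying isomorphic
grammars. Both chains therefore have the two properties of
Section~\ref{sec:intro}.
\end{proof}

In particular, the communication kernel
$q_{\R}(\T,\T')=\PP(G_2=\T'\mid G_0=\T)$ has one invariant probability measure
on each class, and it equals $\widehat q_{\R}(\T,\cdot)$ for every $\T$ in that
class.

\section{Comparison with earlier arguments}

\subsection{Comparison with the original proof}

The hard part of \cite{CM13} is to turn a production path into a parsing path.
In their Appendix A.2, Catoni and Mainguy add labelled parentheses to the
dictionary, and lift the production path to decorated grammars that record its
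history. They introduce two maps on decorated grammars, one erasing the
parentheses and the other, defined recursively, recovering the initial grammar.
A second induction, with two invariants, then removes innermost pairs of
parentheses, and its result is projected back. Lemma~\ref{lm:global} replaces
all of this. It needs no history, because it repairs one merge at a time, when
the rest of the path is already global.

Their Appendix A.1 obtains the bound $2(w-n)$ from four weights, three
invariants, and separate estimates for short and long expressions.
Lemma~\ref{lm:count} reduces this to the inequality $n+k\leq w+k/2$.

The remaining steps were already short, and their ideas are due to Catoni and
Mainguy. Lemma~\ref{lm:undo} is contained in their Lemma B.1. The coding in
Proposition~\ref{pp:finite} and the passage from Lemma~\ref{lm:parse} to
Proposition~\ref{pp:main} follow their reasoning.

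\subsection{Comparison with classical facts on Context Free Grammars}
\label{sec:classical}

Replacing one use of a composite rule by uses of its two factors is the argument
behind the substitution lemma that serves to establish the Greibach normal form
\cite[Chapter~4]{HU}. Putting a derivation in top-down order is also common in
term rewriting, see for instance \cite[Lemma~5.1]{Meyer}. The substitution lemma
compares languages, so that rules may be reused or ignored at will. Here every
copy of a local expression has to be used exactly once, and the point of
Lemma~\ref{lm:global} is that the classical exchange respects this constraint.
Likewise, Lemma~\ref{lm:count} is a multiset form of the familiar fact that,
without empty or unit rules, a string of length $m$ is derived in at most $2m-1$
steps.

\section{Two small examples}

Our first example shows that condition (iii) of Lemma~\ref{lm:parse} is needed.
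Take a word $x$ and
\[
\T=[_0\,xx,\qquad\G=\R=[_0\,x\,]_1\ \oplus\ [_1\,x.
\]
Then $\mathbb T_{\G}(\T)=1$ and (ii) holds. Parsing can visit $\G$, but it goes
on to $[_0\,]_1\,]_1\oplus[_1\,x\oplus[_1\,x$, so that
$\mathbb G_{\T,\G}(\G)=0$.

Lemma 7.1 of \cite{CM13} states that $\mathbb T_{\G}(\T)>0$ implies
$\mathbb G_{\T,\G}(\G)>0$. This implication, and the equivalence deduced from
it, thus require (iii). The argument given there shows that $\G$ can be visited,
and the main theorem is unaffected, since it concerns only grammars at which
parsing stops. The other two implications of that lemma, for learning and for
parsing processes, are special cases of the first assertion of
Proposition~\ref{pp:bound}.

Our second example shows that the bound $2(w-n)$ cannot be lowered. Let
$\R=[_1\,x\oplus[_1\,]_1\,]_1$. In a sentence made of $m\geq2$ copies of $x$,
parsing can cut out the $m$ words, and then $m-2$ pairs of adjacent closing
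brackets. A sentence with one word admits no split. Each sentence of length $m$
thus contributes $2(m-1)$ steps, and $\tau=2(w-n)$ has positive probability for
every text written with the single word $x$.

\section{Conclusion}

The theorem of Catoni and Mainguy rests on two facts:
\begin{itemize}
\item every expression contains a word or two gaps, which bounds the number of
operations and the number of reachable states;
\item a compound expression can be pasted in two steps, so that whatever can be
produced can be produced by global merges, which are the reverses of parsing
steps.
\end{itemize}
Both facts concern only which transitions are possible. Like the original proof,
they do not identify the invariant measures or give rates of convergence, which
depend on the transition probabilities chosen.

\begin{thebibliography}{9}

\bibitem{CM13}
\textsc{Catoni, O.} and \textsc{Mainguy, T.} (2013).
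Toric grammars: a new statistical approach to natural language modeling.
arXiv:1302.2569.

\bibitem{CM16}
\textsc{Catoni, O.} and \textsc{Mainguy, T.} (2016).
Markov substitute processes: a new model for linguistics and beyond.
arXiv:1603.07850.

\bibitem{Chomsky}
\textsc{Chomsky, N.} (1956).
Three models for the description of language.
\textit{IRE Transactions on Information Theory} \textbf{2}(3) 113--124.

\bibitem{HU}
\textsc{Hopcroft, J. E.} and \textsc{Ullman, J. D.} (1979).
\textit{Introduction to Automata Theory, Languages, and Computation}.
Addison-Wesley.

\bibitem{Mainguy}
\textsc{Mainguy, T.} (2014).
\textit{Markov substitute processes: a statistical model for linguistics}.
Doctoral thesis, Paris.

\bibitem{MS}
\textsc{Marcolli, M.} and \textsc{Skigin, D.} (2025).
Merge on workspaces as Hopf algebra Markov chain.
arXiv:2512.18861.

\bibitem{Meyer}
\textsc{Meyer, A.} (2007).
On term rewriting systems having a rational derivation.
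arXiv:0705.4064.

\bibitem{Norris}
\textsc{Norris, J. R.} (1998).
\textit{Markov Chains}.
Cambridge University Press.

\end{thebibliography}
\end{document}
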